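# Optimal Transfer of Domain Weights Across Model Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Large models are trained on mixtures of data domains whose weights are often tuned on a much smaller proxy. DoReMi does this by minimizing the worst-domain loss of the proxy. Its authors left open why the weights transfer and what limits their transfer. We give this question a minimax formulation and solve it exactly. Suppose that the training losses of the two models, as functions of the weights of $k$ domains, agree to within $\nu$ after an unknown shift and rescaling. If the proxy class is closed under ensembling, the smallest worst-domain error that can be guaranteed for the large model is the positive root $T$ of $\mathrm{kl}(1/k\,\|\,e^{-T}/k)=\nu$. This is of order $\sqrt{k\nu}$ for $k\nu\le1$, and the large model class may be arbitrary. We then show that the DoReMi weight update, with unit step size and tuned smoothing, attains the leading constant as $k$ grows. A damped version attains the optimal order with a number of proxy runs that is polylogarithmic in $k$ at fixed accuracy. Three natural alternatives provably do worse.

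## 1 Introduction

The composition of the training data is one of the main design choices in large-scale learning. Since a large model can be trained only a few times, this choice is usually made at a smaller scale. Domain weights are optimized on a cheap *proxy*, and a *target* model is then trained once on the resulting mixture.

DoReMi (Xie et al., 2023) obtains its weights from group distributionally robust optimization (Oren et al., 2019; Sagawa et al., 2020). Later methods use gradient alignment, regression or Bayesian reweighting (Fan et al., 2024; Liu et al., 2025; Yuan et al., 2026), and the approach has reached robotics (Sima et al., 2026). The evidence for transfer is largely empirical, and good mixtures are also known to change with scale (Kang et al., 2024). Xie et al. (2023) list the reason for transfer and its limits as open questions.

Existing theory covers related situations. Robust solutions are stationary points of suitably reweighted losses (Słowik & Bottou, 2022). Over the space of all bounded predictors, robust weights maximize a concave function (Thudi & Maddison, 2025). For a fixed downstream objective, the mixing problem becomes convex as the models approach Bayes optimality (Thudi et al., 2025). To our knowledge, no previous result determines how well weights can transfer between two different model classes, or which weights transfer best.

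Our starting point is an idea of Elenter et al. (2024). They compare a non-convex constrained learning problem with a convex functional one, and use the curvature of the latter to control *every* Lagrangian minimizer of the former. Domain weights are dual variables and the target is a Lagrangian minimizer, so the same comparison can be made here. Their theorem, however, needs Lipschitz and smooth losses, strong convexity in a norm shared by all constraints, and a constraint qualification. These conditions fail in general for cross-entropy on unrelated domains. In fact, the optimal dual variables that they analyze can transfer with unbounded error (Proposition 5.1).

In this work, we measure curvature in relative entropy. This tells us how much each domain can lose when the model class changes, as a function of its weight. We then choose weights that leave each domain exactly that margin. The result is the exact minimax transfer error (Theorem 3.1). We also show that the smoothing step inside DoReMi creates almost the same margins, which makes its update nearly optimal (Theorem 4.1).

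## 2 Domain Reweighting

### 2.1 Worst-domain risk minimization

Let $\mathcal D_1,\dots,\mathcal D_k$, $k\ge2$, be distributions over pairs $(x,y)$ of a context and a next token. The excess loss of a model $f$ on domain $i$ is
$$\ell_i(f)=\mathbb E_{\mathcal D_i}[-\log f(y\mid x)]-r_i ,$$
where the reference losses $r_i$ are arbitrary and may differ between proxy and target.

A model class matters only through its *loss set* $A\subset\mathbb R^k$, the set of its finite vectors $\ell(f)$. We take it to be nonempty, and it is bounded below. Conversely, every such set is a loss set: let $\mathcal D_i$ be a point mass at $(x_i,1)$ for distinct contexts $x_i$, and put $f(1\mid x_i)=e^{-v_i-r_i}$ with $r_i$ large. All our counterexamples are therefore next-token prediction problems.

The worst-domain problem is
$$P_A^\star=\inf_{v\in A}\ \max_i v_i . \tag{P}$$

Throughout, $\Delta$ is the probability simplex in $\mathbb R^k$ and $\Delta^\circ$ is the set of its positive vectors. We write $H$ for entropy, $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its binary version. Scalar functions act on vectors coordinatewise.

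### 2.2 Reweighting in the dual domain

Training on the mixture $\lambda\in\Delta$ minimizes the Lagrangian $\lambda\cdot v$. The best training loss is the concave dual function of (P), which defines the dual problem:
$$g_A(\lambda)=\inf_{v\in A}\lambda\cdot v,\qquad D_A^\star=\max_{\lambda\in\Delta}g_A(\lambda)\le P_A^\star. \tag{D}$$
Two classes of very different quality can have nearly the same dual function.

**Example 2.1: A poor proxy that recognizes domains.** Let $Y$ be a document from a finite set and let $S=S(Y)$ be a coarse feature. The proxy learns the distribution of $S$ and completes the document with a fixed positive conditional $f_0(y\mid s)$. The target can represent every distribution. For each class, let $r_i$ be its best loss on domain $i$. If $J\sim\lambda$ is the domain label, the two dual functions are the mutual informations $I(J;S)$ and $I(J;Y)$. They differ by $I(J;Y\mid S)\le H(J\mid S)$, however poor $f_0$ is.

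Agreement of the dual functions is not enough by itself. Suppose that both loss sets equal $\{(0,1),(1,0),(0.6,0.6)\}$. Every mixture then yields a model with worst-domain loss $1$, although $P^\star=0.6$. Some curvature is needed.

We will analyze the following procedure for finding weights.

> **Algorithm 1: Smoothed dual reweighting**
>
> *Inputs:* $n\ge1$, smoothing $c\in(0,1)$, damping $\theta\in[0,1/2]$.
>
> *Initialize:* $w^0=\lambda^0=(1/k,\dots,1/k)$.
>
> For $t=0,\dots,n$:
> 1. Train the proxy on $\lambda^t$ and record its loss vector $\ell^t$.
> 2. Set $w_i^{t+1}\propto(\lambda_i^t e^{\ell_i^t})^{1/(1+\theta)}$, normalized to sum to one.
> 3. Set $\lambda_i^{t+1}=(1-c)w_i^{t+1}+c/k$.
>
> *Output:* $\bar\lambda=\Gamma^{-1}\sum_{t=1}^n(1+\theta)^{t-1}\lambda^{t+1}$, where $\Gamma=\sum_{t=1}^n(1+\theta)^{t-1}$.

For $\theta=0$, these are the update and the averaging of DoReMi with its default unit step size. Step 2 is then the Blahut–Arimoto step (Arimoto, 1972; Blahut, 1972), and Step 3 is the fixed share of Herbster & Warmuth (1998). Our version is idealized. DoReMi takes one gradient step on the proxy per update and clips per-token excess losses, whereas we train the proxy to a prescribed accuracy and do not clip.

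## 3 Optimal Transfer of Domain Weights

We compare the target with a version of the proxy class that is closed under ensembling. From now on, $A$ denotes its loss set. In this section the weights may depend on all of $A$. Section 4 considers a non-convex proxy that only approximates $A$.

**Assumption 3.1 (Mixability).** The set $A$ is closed. For all $v,v'\in A$ and $t\in[0,1]$, some $v''\in A$ satisfies $e^{-v''}\ge(1-t)e^{-v}+te^{-v'}$.

This is mixability in the sense of Vovk (1998). It holds for the closure of the loss set of any convex class, because the geometric mean $f\mapsto\exp\mathbb E\log f(y\mid x)$ is concave. It needs no upper bound on the loss and no overlap between domains. The same argument covers any $\eta$-exp-concave loss after multiplying it by $\eta$.

A *target* consists of an arbitrary loss set $B$ and a training map that returns $u(\lambda)\in B$ for each $\lambda\in\Delta^\circ$.

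**Assumption 3.2 ($\nu$-matching).** There are $a>0$ and $b\in\mathbb R$ such that
$$g_A(\lambda)\le a\,g_B(\lambda)+b\quad(\lambda\in\Delta),\qquad a\,\lambda\cdot u(\lambda)+b\le g_A(\lambda)+\nu\quad(\lambda\in\Delta^\circ).$$

For an exactly trained target, this says that $ag_B-g_A$ varies by at most $\nu$. Otherwise, $\nu$ also includes the optimization error of the target. The constants $a$ and $b$ are unknown. Thus the target may be far better than the proxy, and far less sensitive to the mixture. In Example 2.1, we can take $\nu=\max_\lambda I(J;Y\mid S)$.

For bounded losses, a condition of this kind is necessary if the two dual problems are to share near-optimal weights for every choice of reference.

**Proposition 3.1.** *Let $A,B\subset[0,L]^k$ be any loss sets and let $\varepsilon>0$. Suppose that for every $r\in[0,L]^k$, some $\lambda$ is $\varepsilon$-optimal for the dual problems of both $A-r$ and $B-r$. Then $g_B-g_A$ varies by at most $4\sqrt{L\varepsilon}+2\varepsilon$ on $\Delta$.*

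The *transfer error* of $\lambda\in\Delta^\circ$ is
$$\mathcal E_\nu(A,\lambda)=\sup\ a\Big(\max_i u_i(\lambda)-P_B^\star\Big),$$
where the supremum runs over all $(B,u,a,b)$ satisfying Assumption 3.2. It compares the single model trained on $\lambda$ with the best model *of the target class*. The factor $a$ expresses the difference in the units of the proxy.

### 3.1 The minimax transfer error

Fix $\nu>0$. For $s\in(0,1)$, define the *margin* $m(s)$ as the unique positive solution of
$$\mathrm{kl}\big(s\,\|\,se^{-m(s)}\big)=\nu .$$

> **Theorem 3.1.** *Let $T_k(\nu)=m(1/k)$. For every $k\ge2$ and $\nu>0$,*
> $$\sup_{A\ \mathrm{mixable}}\ \inf_{\lambda\in\Delta^\circ}\mathcal E_\nu(A,\lambda)=T_k(\nu),$$
> *and*
> $$\max\big\{\sqrt{2(k-1)\nu},\,k\nu\big\}\le T_k(\nu)\le\sqrt{2k\nu}+k\nu .$$
> *For every mixable $A$, the concave program*
> $$\max_{\lambda\in\Delta^\circ}\ g_A(\lambda)+\sum_{i=1}^k\int_{1/k}^{\lambda_i}m(s)\,ds \tag{1}$$
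> *has a solution, and each solution has transfer error at most $T_k(\nu)$. Conversely, there are one proxy and one $\nu$-matched target for which every $\lambda$ has error at least $T_k(\nu)$.*

The theorem addresses both parts of the question. Weights transfer when the two dual functions have the same shape, whatever the gap in quality between the models. The limit of transfer is set by the product $k\nu$: worst-case error $\varepsilon\le1$ is achievable when $\nu$ is below order $\varepsilon^2/k$, and not otherwise. The lower bound holds for randomized procedures and for any number of proxy experiments.

The regularizer in (1) behaves like $2\sqrt{2\nu}\sum_i\sqrt{\lambda_i}$ for weights between $\nu$ and a small constant. This is the Tsallis regularizer familiar from bandits (Audibert & Bubeck, 2009). For weights below $\nu$, it behaves like a logarithmic barrier.

The lower bound in Theorem 3.1 uses an imperfectly trained target. The order $\sqrt{k\nu}$ persists for convex, exactly trained targets.

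**Proposition 3.2.** *Let $k\nu\le1$. There is a mixable $A$ with the following property. For every $\lambda\in\Delta^\circ$, some mixable $B$ satisfies $g_A\le g_B\le g_A+\nu$, and the unique minimizer $u$ of $\lambda\cdot v$ over $B$ has $\max_iu_i-P_B^\star\ge\sqrt{k\nu}/5$.*

### 3.2 Proof sketch

Following Elenter et al. (2024), we separate the effect of changing the model class from the effect of choosing the dual variables. Both are controlled by the curvature of $g_A$. Complete proofs are in the appendix.

**Lemma 3.1.** *Let $A$ be mixable and let $\lambda\in\Delta^\circ$. Then $\lambda\cdot v$ has a unique minimizer $v(\lambda)$ over $A$, and*
$$\sum_i\lambda_ie^{v_i(\lambda)-v_i}\le1\qquad(v\in A), \tag{2}$$
$$w\cdot v(\lambda)-\mathrm{KL}(w\|\lambda)\le g_A(w)\le w\cdot v(\lambda)\qquad(w\in\Delta). \tag{3}$$

Inequality (2) is classical. It is the optimality condition for log-optimal portfolios (Bell & Cover, 1988) and the central condition of van Erven et al. (2015).

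#### 3.2.1 Changing the model class

After shifting and rescaling, the loss vector of the target is an approximate supergradient of $g_A$ at $\lambda$. By (3), such a vector cannot exceed $v(\lambda)$ by much in any coordinate of large weight.

**Lemma 3.2.** *For every mixable $A$ and $\lambda\in\Delta^\circ$,*
$$\mathcal E_\nu(A,\lambda)\le\max_i\big[v_i(\lambda)+m(\lambda_i)\big]-D_A^\star .$$

#### 3.2.2 Choosing the dual variables

The first-order conditions of (1) make the $k$ brackets in Lemma 3.2 equal. Their common value is therefore their $\lambda$-average, $g_A(\lambda)+\sum_i\lambda_im(\lambda_i)$. The function $s\mapsto sm(s)$ turns out to be concave, so the sum is at most $m(1/k)$. Domains with disjoint supports give the matching lower bound.

## 4 Convergence of the Averaged Weights

We now drop the requirement that $A$ be known. We assume only that each vector recorded by Algorithm 1 satisfies
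$$\ell^t\ge v\ \text{ for some }v\in A,\qquad \lambda^t\cdot\ell^t\le g_A(\lambda^t)+\rho. \tag{4}$$
The proxy itself may be non-convex. The constant $\rho$ then covers its optimization error and what it would gain from ensembling. Errors of at most $\zeta$ in measuring each loss are covered by replacing $\rho$ with $\rho+2\zeta$, since Step 2 is unchanged when a constant is added to all losses.

Write $\lambda(w)=(1-c)w+(c/k)\mathbf 1$. The analysis rests on the potential
$$\Phi(w)=g_A(\lambda(w))-H(\lambda(w))+(1-c)(1+\theta)H(w),\qquad \Phi^\star=\max_{w\in\Delta}\Phi(w).$$
It is concave, because $-(1-c)/w_i+(1-c)^2/\lambda_i(w)\le0$. Algorithm 1 is a minorize–maximize method for $\Phi$. The next lemma adapts arguments for relatively smooth functions (Bauschke et al., 2017; Lu et al., 2018) and inexact oracles (Devolder et al., 2014) to the unit step size.

**Lemma 4.1.** *Suppose that (4) holds and $36k\rho\le c$. Then the output is $\bar\lambda=\lambda(\bar w)$ for some $\bar w\in\Delta^\circ$ with*
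$$\Phi^\star-\Phi(\bar w)\le\delta:=\frac{3\log k}{\Gamma}+22\rho .$$

Near-maximizers of $\Phi$ leave lightly weighted domains the margins required by Lemma 3.2. This gives the following guarantee.

> **Theorem 4.1.** *Let $A$ be mixable. Suppose that (4) holds, $36k\rho\le c$ and $k(\delta+\nu)<c$. Then*
> $$\mathcal E_\nu(A,\bar\lambda)\le\theta\log k+\log\frac1{1-c}+\frac{k\big(\sqrt\delta+\sqrt{\nu/2}\big)^2}{c-k(\delta+\nu)} .$$

**Corollary 4.1.**

*(a) Let $\theta=\rho=0$, $k\nu\le1/8$ and $c=\sqrt{k\nu/2}+k\nu$. Then*
$$\limsup_{n\to\infty}\mathcal E_\nu(A,\bar\lambda)\le\sqrt{2k\nu}+3k\nu .$$

*(b) Let $\varepsilon=\sqrt{k(\nu+\rho)}\le1/23$, $c=7\varepsilon$ and $\theta=\varepsilon/\log k$. Then $\mathcal E_\nu(A,\bar\lambda)\le16\varepsilon$ after*
$$n=O\big(\varepsilon^{-1}\log k\,\log(k/\varepsilon)\big)$$
*proxy runs.*

By part (a) and Theorem 3.1, the DoReMi update is minimax optimal up to a factor $\sqrt{k/(k-1)}+O(\sqrt{k\nu})$. Part (b) shows that, at fixed accuracy, far fewer proxy runs than domains suffice. No deterministic procedure can avoid the dependence on $\sqrt{k\rho}$ (Appendix A.6).

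## 5 The Role of Smoothing

There are several plausible ways to keep weights away from zero, and they are not interchangeable.

**Proposition 5.1.** *Let $k\ge3$ and $\nu>0$. The supremum of the transfer error over mixable proxies is:*

1. *infinite for the maximizer of $g_A+\theta H$, for every $\theta\ge0$;*
2. *at least $\log(k-1)$ for $(1-c)\lambda^\star+(c/k)\mathbf 1$, where $\lambda^\star$ solves (D), for every $c\in(0,1)$;*
3. *at least $\frac12(k\nu)^{1/3}$ for the maximizer of $g_A$ subject to $\lambda_i\ge c/k$, for every $c\in(0,1)$, provided $k\nu\le1$.*

Entropy regularization lets weights decay too quickly. Smoothing after optimization distorts the ratios among small weights. A hard floor gives no extra protection to a domain that is close to being the worst. Smoothing inside the loop, as DoReMi does, avoids all three problems.

## 6 Conclusion

We determined the minimax error incurred by tuning domain weights on one model class and training another on them. The error depends on the number of domains and on the difference in shape between the two dual functions. An explicit concave program attains it exactly, and the DoReMi update attains it asymptotically.

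These results concern worst-domain loss and do not address downstream accuracy. They take $\nu$ as given, so bounding it for specific architectures is a separate problem. The effects of clipping and of a single gradient step per update also remain to be analyzed.

## A Appendix

Let $\varphi(d)=e^{-d}-1+d$. This function is nonnegative, and it is increasing on $[0,\infty)$.

### A.1 Properties of the margin

**Lemma A.1.** *The function $F(s)=sm(s)$ is concave and at least $\nu$ on $(0,1)$. The margin $m$ is continuous and nonincreasing, and*
$$\sqrt{2\nu(1-s)/s}\le m(s)\le\sqrt{2\nu/s}+\nu/s .$$

*Proof.* Put $h(s)=se^{-m(s)}<s$. This is the lower boundary of the convex set $\{(s,q):\mathrm{kl}(s\|q)\le\nu\}$, so $h$ is convex. The equation defining $m$ reads
$$F(s)=\nu+(1-s)\log\frac{1-h(s)}{1-s}.$$
Hence $F\ge\nu$. The map $(\alpha,\beta)\mapsto\alpha\log(\beta/\alpha)$ is jointly concave and increasing in $\beta$, so $F$ is concave. Since $F$ is concave and nonnegative, $m(s)=F(s)/s$ is continuous and nonincreasing.

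For the bounds, write $m=m(s)$ and $z=s(1-e^{-m})/(1-s)$. Then $\nu=sm-(1-s)\log(1+z)$. The inequalities $z-z^2/2\le\log(1+z)\le z$ and $\varphi(m)\le m^2/2$ give
$$s\varphi(m)\le\nu\le s\varphi(m)+\frac{s^2m^2}{2(1-s)}\le\frac{sm^2}{2(1-s)} .$$
The last inequality proves the lower bound. For $t\ge0$, we have $e^{-t-t^2/2}\ge1-t$, that is, $\varphi(t+t^2/2)\ge t^2/2$. Taking $t=\sqrt{2\nu/s}$ and using $\varphi(m)\le\nu/s$ proves the upper bound. ∎

### A.2 Proof of Lemma 3.1: Curvature of the dual function

Since $A$ is closed and bounded below and $\lambda$ is positive, the sublevel sets of $\lambda\cdot v$ in $A$ are compact. Let $v(\lambda)$ be a minimizer. For $v\in A$ and $t\in[0,1]$, mixability and optimality give
$$\sum_i\lambda_i\log\big(1-t+te^{v_i(\lambda)-v_i}\big)\le0 .$$
Differentiating at $t=0$ proves (2).

If $v$ is another minimizer, then $d=v-v(\lambda)$ satisfies $\lambda\cdot d=0$. By (2), $\sum_i\lambda_i\varphi(d_i)\le0$, so $d=0$.

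For $w\in\Delta$ and $v\in A$, Jensen's inequality and (2) give
$$w\cdot(v(\lambda)-v)-\mathrm{KL}(w\|\lambda)=\sum_{i:\,w_i>0}w_i\log\frac{\lambda_ie^{v_i(\lambda)-v_i}}{w_i}\le0 .$$
Taking the infimum of $w\cdot v$ over $A$ proves the first inequality in (3). The second holds because $v(\lambda)\in A$. ∎

### A.3 Proof of Lemma 3.2: Changing the model class

Fix a $\nu$-matched target. Put $\tilde u=au(\lambda)+b\mathbf 1$ and $d=\tilde u-v(\lambda)$. Assumption 3.2 gives $\lambda\cdot d\le\nu$. It also gives $w\cdot\tilde u\ge ag_B(w)+b\ge g_A(w)$ for every $w\in\Delta$. By (3),
$$w\cdot d+\mathrm{KL}(w\|\lambda)\ge0\qquad(w\in\Delta).$$
Let $q_i=\lambda_ie^{-d_i}$ and $Z=\sum_iq_i$. At $w=q/Z$, the left side equals $-\log Z$. Hence $Z\le1$.

Fix $i$ and apply the log-sum inequality to the other coordinates, using $\sum_{j\ne i}q_j\le1-q_i$. This gives
$$\mathrm{kl}(\lambda_i\|q_i)\le\sum_j\lambda_j\log\frac{\lambda_j}{q_j}=\lambda\cdot d\le\nu .$$
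Therefore $d_i\le m(\lambda_i)$. Finally, $aP_B^\star+b\ge aD_B^\star+b\ge D_A^\star$, so
$$a\Big(\max_iu_i(\lambda)-P_B^\star\Big)\le\max_i\tilde u_i-D_A^\star\le\max_i\big[v_i(\lambda)+m(\lambda_i)\big]-D_A^\star .\qquad∎$$

### A.4 Proof of Theorem 3.1: The minimax transfer error

The estimates of $T_k(\nu)$ follow from Lemma A.1 at $s=1/k$.

**Upper bound.** Since $m$ is nonincreasing, the regularizer in (1) is concave and bounded above. Since $m(s)\ge\nu/s$, it tends to $-\infty$ at the boundary of the simplex. The function $g_A$ is bounded and is continuous on $\Delta^\circ$. Hence (1) has a solution $\lambda$.

By (3), $g_A$ is differentiable along the simplex at $\lambda$, with gradient $v(\lambda)$. The first-order conditions therefore give a number $\gamma$ such that $v_i(\lambda)+m(\lambda_i)=\gamma$ for all $i$. Averaging with weights $\lambda$ and using the concavity of $F$, we obtain
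$$\gamma=g_A(\lambda)+\sum_iF(\lambda_i)\le D_A^\star+kF(1/k)=D_A^\star+m(1/k).$$
Lemma 3.2 now gives $\mathcal E_\nu(A,\lambda)\le m(1/k)$.

**Lower bound.** Take $A=B=\{v:\sum_ie^{-v_i}\le1\}$, $a=1$ and $b=0$. This set is mixable, with $g_A=H$ and $P_B^\star=\log k$.

Given $\lambda\in\Delta^\circ$, choose $i$ with $\lambda_i\le1/k$. Let $q\in\Delta^\circ$ have $q_i=\lambda_ie^{-m(\lambda_i)}$, with its other coordinates proportional to those of $\lambda$. Define $u(\lambda)=-\log q$. Then
$$\lambda\cdot u(\lambda)=H(\lambda)+\mathrm{kl}(\lambda_i\|q_i)=g_A(\lambda)+\nu,$$
so this target is $\nu$-matched. Moreover,
$$u_i(\lambda)-P_B^\star=\log\frac1{k\lambda_i}+m(\lambda_i)\ge m(1/k).$$
Allowing zero weights would not help, since a domain of zero weight can have arbitrarily large loss in this instance. ∎

### A.5 Proof of Proposition 3.1: Necessity of matching

For $C\in\{A,B\}$, define the perturbation function $D_C(r)=\max_\lambda\,[g_C(\lambda)-\lambda\cdot r]$. If $\lambda$ is $\varepsilon$-optimal at $r$, then
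$$D_C(r')\ge D_C(r)-\lambda\cdot(r'-r)-\varepsilon .$$

Join any two points of $[0,L]^k$ by $N$ equal steps $h$, so that $\|h\|_\infty\le L/N$. Let $\lambda^j$ be the common $\varepsilon$-optimal weights at the $j$th point. Over step $j$, the increments of both $D_A$ and $D_B$ lie in
$$[-\lambda^j\cdot h-\varepsilon,\ -\lambda^{j+1}\cdot h+\varepsilon].$$
Summing the lengths of these intervals shows that $D_B-D_A$ changes by at most
$$(\lambda^0-\lambda^N)\cdot h+2N\varepsilon\le2L/N+2N\varepsilon .$$
For $N=\lceil\sqrt{L/\varepsilon}\,\rceil$, this is at most $4\sqrt{L\varepsilon}+2\varepsilon$.

The same bound applies to $g_B-g_A$, because
$$g_C(\lambda)=\inf_{r\in[0,L]^k}\,[D_C(r)+\lambda\cdot r].$$
Here the inequality $\le$ is the definition of $D_C$. The reverse follows by taking $r\in C$, for which $D_C(r)\le0$. ∎

### A.6 Proof of Proposition 3.2: Convex, exactly trained targets

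Let $U=\{z\ge0:\|z\|_2\le1\}$ and $A=\{v:e^{-v}\in U\}$. Given $\lambda$, relabel the domains so that $\lambda_1\le1/k$. Put $\beta=\sqrt{k\nu}/2\le1/2$. Let $q\in\Delta^\circ$ have $q_1=(1+\beta)\lambda_1\le3/4$, with its other coordinates proportional to those of $\lambda$. Define
$$U'=\{z\in U:\sqrt q\cdot z\le e^{-\nu}\},\qquad B=\{v:e^{-v}\in U'\}.$$
Both $A$ and $B$ are mixable. Since $e^{-\nu}U\subseteq U'\subseteq U$, we have $g_A\le g_B\le g_A+\nu$ and $P_B^\star\le\nu+\frac12\log k$.

Subject only to $\sqrt q\cdot z\le e^{-\nu}$, the unique maximizer of $\sum_i\lambda_i\log z_i$ is $z_i=e^{-\nu}\lambda_i/\sqrt{q_i}$. This point lies in $U$, because
$$\sum_i\frac{\lambda_i^2}{q_i}=1+\frac{(q_1-\lambda_1)^2}{q_1(1-q_1)}\le1+\frac{4\beta^2}k=1+\nu\le e^{2\nu}.$$
Thus $u=-\log z$ is the unique minimizer over $B$, and
$$u_1-P_B^\star\ge\frac12\log\frac{1+\beta}{k\lambda_1}\ge\frac12\log(1+\beta)\ge\frac{2\beta}5=\frac{\sqrt{k\nu}}5 .\qquad∎$$

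This construction also proves the remark after Corollary 4.1. Replace $\nu$ by $\rho$, and answer each query $\lambda$ with $v(\lambda)+\rho\mathbf 1$, where $v(\lambda)$ is the minimizer over $A$. These answers satisfy (4) for every set $B$ above. A deterministic procedure thus returns the same weights for all of them. For one of these sets, taken as both proxy and target, its error is at least $\sqrt{k\rho}/5$.

### A.7 Proof of Lemma 4.1: Convergence of the potential

Write $\bar c=1-c$.

**One step.** Fix $w\in\Delta^\circ$, $\lambda=\lambda(w)$ and a vector $\ell$ satisfying (4) at $\lambda$. Let $w^+$ and $\lambda^+$ be the result of Steps 2 and 3, and put $d=\ell-v(\lambda)$. Define
$$Q(y)=\lambda(y)\cdot(\ell+\log\lambda)+\bar c(1+\theta)H(y),\qquad y\in\Delta .$$
Since $\ell+\log\lambda-(1+\theta)\log w^+$ is a constant vector,
$$Q(y)=Q(w^+)-\bar c(1+\theta)\mathrm{KL}(y\|w^+).$$
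By the definition of $\Phi$,
$$Q(y)-\Phi(y)=\lambda(y)\cdot\ell-g_A(\lambda(y))-\mathrm{KL}(\lambda(y)\|\lambda).$$
We bound this difference in three ways.

- At $y=w$, it equals $\lambda\cdot d$.
- At $y=w^+$, it is at most $\lambda^+\cdot d$, by (3).
- For every $y$, it is at least $-\bar c\,\mathrm{KL}(y\|w)$, by (4) and the joint convexity of KL.

It follows that
$$\Phi(y)-\Phi(w^+)\le\bar c\,\mathrm{KL}(y\|w)-\bar c(1+\theta)\mathrm{KL}(y\|w^+)+\lambda^+\cdot d, \tag{5}$$
$$\bar c\,\mathrm{KL}(w\|w^+)\le\Phi(w^+)-\Phi(w)+(\lambda^+-\lambda)\cdot d. \tag{6}$$

**The error term.** By (2) and (4), $\sum_i\lambda_i\varphi(d_i)\le\rho$. Hence $\varphi(d_i)\le k\rho/c\le1/36<\varphi(1/4)$, so $d_i\le1/4$ for all $i$.

For $\xi>0$ and a scalar $t\le1/4$, we claim that
$$(\xi-1)t-\tfrac12(\xi-1-\log\xi)\le-t-\tfrac12\log(1-2t)\le5\varphi(t).$$
The first inequality follows by maximizing over $\xi$. For $t\le0$, the middle expression is at most $t^2\le2\varphi(t)$. For $0\le t\le1/4$, it is at most $2t^2$, while $\varphi(t)\ge t^2/2-t^3/6\ge11t^2/24$. This proves the claim.

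Apply it with $\xi=\lambda_i^+/\lambda_i$ and $t=d_i$, and average with weights $\lambda$. We obtain
$$(\lambda^+-\lambda)\cdot d\le\tfrac12\mathrm{KL}(\lambda\|\lambda^+)+5\rho\le\tfrac12\bar c\,\mathrm{KL}(w\|w^+)+5\rho .$$
Together with (6), this gives $(\lambda^+-\lambda)\cdot d\le\Phi(w^+)-\Phi(w)+10\rho$. Since $\lambda\cdot d\le\rho$,
$$\lambda^+\cdot d\le\Phi(w^+)-\Phi(w)+11\rho. \tag{7}$$

**Summation.** Let $w^\star$ maximize $\Phi$, and put
$$G_t=\Phi^\star-\Phi(w^t),\qquad V_t=G_t+\bar c\,\mathrm{KL}(w^\star\|w^t).$$
Using (5) with $y=w^\star$ and then (7),
$$(1-\theta)G_{t+1}\le V_t-(1+\theta)V_{t+1}+11\rho .$$
At $t=0$, inequality (5) and $d_i\le1/4$ give $V_1\le\log k+1/4$.

Multiply the recursion by $(1+\theta)^{t-1}$ and sum over $t=1,\dots,n$. Since $\theta\le1/2$,
$$\frac1\Gamma\sum_{t=1}^n(1+\theta)^{t-1}G_{t+1}\le\frac{2\log k+1/2}\Gamma+22\rho\le\delta .$$
Let $\bar w$ be the corresponding average of the $w^{t+1}$. Then $\bar\lambda=\lambda(\bar w)$, and the concavity of $\Phi$ finishes the proof. ∎

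### A.8 Proofs of Theorem 4.1 and Corollary 4.1: Transfer of the output

Write $w=\bar w$, $\lambda=\bar\lambda$ and $v=v(\lambda)$. For the analysis, take one further step from $w$ using the exact vector $\ell=v$, and call the result $w^+$. By (6) with $d=0$ and Lemma 4.1, $\bar c\,\mathrm{KL}(w\|w^+)\le\delta$.

Since $\mathrm{KL}(w\|w^+)\ge\sum_i\big(\sqrt{w_i}-\sqrt{w_i^+}\big)^2$ and $\bar cw_i=\lambda_i-c/k$,
$$\bar cw_i^+\le\big(\sqrt{\lambda_i-c/k}+\sqrt\delta\big)^2\le\lambda_i-c/k+2\sqrt{\lambda_i\delta}+\delta. \tag{8}$$

Step 2 gives $v+\log\lambda=(1+\theta)\log w^++z\mathbf 1$ for some scalar $z$. Averaging with weights $w^+$ and using (3),
$$z=w^+\cdot v-\mathrm{KL}(w^+\|\lambda)+\theta H(w^+)\le D_A^\star+\theta\log k .$$
Also $v_i\le z+\log(w_i^+/\lambda_i)$, because $\log w_i^+\le0$. We now use (8), the inequality $\log t\le t-1$ and Lemma A.1 to obtain
$$v_i+m(\lambda_i)-D_A^\star\le\theta\log k+\log\frac1{\bar c}+\frac{2\sqrt\delta+\sqrt{2\nu}}{\sqrt{\lambda_i}}-\frac{c/k-\delta-\nu}{\lambda_i}.$$
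The last two terms form a concave quadratic in $\lambda_i^{-1/2}$, with maximum
$$\frac{\big(\sqrt\delta+\sqrt{\nu/2}\big)^2}{c/k-\delta-\nu}.$$
Lemma 3.2 proves the theorem.

For the corollary, we use $\log(1/(1-c))\le c+c^2$ for $c\le1/2$.

In part (a), $\Gamma=n$, so $\delta\to0$. The limiting bound is at most $c+c^2+\sqrt{k\nu/2}$. Since $c\le3/8$ and $c^2\le2k\nu$, this is at most $\sqrt{2k\nu}+3k\nu$.

In part (b), $\theta\le1/2$ and $36k\rho\le36\varepsilon^2\le c$. Choose the smallest $n$ with $(1+\theta)^{n-1}\ge3k\log k/\varepsilon^2$, which has the stated order. Then $k(\delta+\nu)\le23\varepsilon^2\le\varepsilon$. By Cauchy–Schwarz, $(\sqrt\delta+\sqrt{\nu/2})^2\le\frac32(\delta+\nu)$. The bound is therefore at most
$$\varepsilon+7\varepsilon+49\varepsilon^2+\frac{34.5\,\varepsilon^2}{6\varepsilon}\le16\varepsilon .\qquad∎$$

### A.9 Proof of Proposition 5.1: Other forms of smoothing

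In each case we take $B=A$, $a=1$ and $b=0$, and we use two families of mixable sets.

For $p\in\Delta^\circ$, let $A_p=\{v:\sum_ip_ie^{-v_i}\le1\}$. It has
$$v(\lambda)=\log(p/\lambda),\qquad g(\lambda)=-\mathrm{KL}(\lambda\|p),\qquad P^\star=0 .$$

For $\gamma>0$ and a positive probability vector $p$ on $k-1$ coordinates, let
$$A_{p,\gamma}=\Big\{v:v_k\ge\gamma,\ \sum_{i<k}p_ie^{-v_i}\le1\Big\}.$$
Write $\tilde\lambda$ for the first $k-1$ weights, normalized to sum to one. This set has $P^\star=\gamma$ and
$$v_i(\lambda)=\log(p_i/\tilde\lambda_i)\quad(i<k),\qquad g(\lambda)=\gamma\lambda_k-(1-\lambda_k)\mathrm{KL}(\tilde\lambda\|p).$$

**Part 1.** On $A_p$, the maximizer is $\lambda\propto p^{1/(1+\theta)}$. Its normalizing constant is at least one, so $v_1(\lambda)\ge\theta\log\lambda_1$. The target may return $v(\lambda)+(\nu/\lambda_1)e_1$. As $p_1\to0$, we have $\lambda_1\to0$, and the error is at least $\theta\log\lambda_1+\nu/\lambda_1\to\infty$.

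**Part 2.** On $A_{p,\gamma}$, the unique dual solution is $e_k$. After smoothing, $\tilde\lambda$ is uniform. Even exact training then has error at least $\log((k-1)p_1)-\gamma$. Let $p_1\to1$ and $\gamma\to0$.

**Part 3.** First take $A_p$ with $p_k\to1$. The constrained maximizer eventually has $\lambda_i=c/k$ for all $i<k$. Hence
$$v_k(\lambda)\to-\log\big(1-c(k-1)/k\big)\ge c/2 .$$

Next take $A_{p,\gamma}$ with $p$ uniform. Again $\lambda_i=c/k$ for $i<k$, and now $v(\lambda)=(0,\dots,0,\gamma)$. Put $\beta=\sqrt{1-e^{-k\nu/c}}$. Replace the first two losses by $-\log(1-\beta)$ and $-\log(1+\beta)$. The new vector lies in $A_{p,\gamma}$, and its training loss is larger by exactly $\nu$. Its error is at least $\beta-\gamma$.

Letting $\gamma\to0$, the worst-case error is at least $\max\{c/2,\beta\}$. If $c\ge(k\nu)^{1/3}$, the first term proves the claim. Otherwise,
$$\beta^2\ge1-e^{-(k\nu)^{2/3}}\ge\tfrac12(k\nu)^{2/3},$$
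and the second term does. ∎
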